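# A short proof of the virtual control error estimate for semilinear elliptic problems with state and control constraints

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49K20, 49M29, 35B50.

*Key words and phrases.* Optimal control, semilinear elliptic equation, state constraints, virtual control, maximum principle.

**Abstract.** Krumbiegel, Neitzel, and Rösch estimated the error of the virtual control regularization for a semilinear elliptic Neumann problem with box constraints on the control and a lower bound on the state. Their theorem concerns local solutions satisfying a quadratic growth condition and a linearized Slater condition. We give a short proof with the same rate. Feasible controls are obtained from the maximum principle for one linear operator, and the control-to-state mapping is never differentiated.

## 1 Introduction

This note is concerned with the optimal control problem

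$$
\left.\begin{aligned}
\min\quad J(y,u)&:=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\\
Ay+g(x,y)&=u\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma,\\
u_a\le u&\le u_b\ \text{ a.e. in }\Omega,\qquad y\ge y_c\ \text{ in }\bar\Omega
\end{aligned}\right\}\tag{P}
$$

and its virtual control regularization

$$
\left.\begin{aligned}
\min\quad J_\varepsilon(y,u,v)&:=J(y,u)+\tfrac{\psi(\varepsilon)}2\|v\|^2\\
Ay+g(x,y)&=u+\phi(\varepsilon)v\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma,\\
u_a\le u&\le u_b,\qquad y\ge y_c-\xi(\varepsilon)v\ \text{ a.e. in }\Omega.
\end{aligned}\right\}\tag{P$_\varepsilon$}
$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex domain with $C^{1,1}$-boundary $\Gamma$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. The parameter functions $\psi,\phi,\xi$ are positive, and we put

$$\eta(\varepsilon):=\frac{\phi(\varepsilon)+\xi(\varepsilon)}{\sqrt{\psi(\varepsilon)}}.$$

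This regularization goes back to [8]. Suppose that $\eta(\varepsilon)\to0$. The main result of Krumbiegel, Neitzel, and Rösch [7, Theorem 3.16] states that a local solution of (P) satisfying quadratic growth and a linearized Slater condition is approximated by local solutions of (P$_\varepsilon$) with error $O(\eta(\varepsilon)^{1/(d+1)})$.

The main work in their proof is to turn a regularized control into a feasible control for (P). They transfer the Slater condition to nearby controls by second order expansions of the control-to-state mapping, and then expand again along a segment towards a rescaled Slater point. A Slater-based construction also underlies the later analysis of an augmented Lagrange method in [6, Section 5].

We replace this construction by an order argument. Raising the control by $q\ge0$ raises the state by at least $(A+M)^{-1}q$, where $M$ is a fixed constant. By the strong maximum principle, a step towards $u_b$ therefore lifts the state uniformly on $\bar\Omega$. No Slater point, derivative of the solution operator, or remainder term is needed. In addition, we measure the virtual control by a suitable length $h$. The rate can then be read off from the single inequality (3.3), which replaces the successive estimates of [7, Lemma 3.11, Corollaries 3.12 and 3.13]. Apart from standard functional analysis, we quote only two classical properties of the linear Neumann problem, stated in Theorem 2.1.

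Several ingredients come from earlier work. As in [7], we localize the problem following Casas and Tröltzsch [2], and compare objective values at feasible points, cf. [3]. The passage from an $L^2$-bound to a pointwise bound for the constraint violation is known from [8], see also [5], and we include its short proof. Shifting $A$ by a constant is the usual device of monotone iteration [10]. For the obstacle problem, Neitzel and Wachsmuth [9] observed that, by monotonicity, an extremal admissible control is a Slater point whenever one exists.

We write $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$. States are weak solutions in $H^1(\Omega)\cap C(\bar\Omega)$, and all equations carry the homogeneous conormal boundary condition. Local optimality refers to the $L^2$-norm of the controls. Generic constants $c$ are independent of $\varepsilon$. The following standing assumption is implied by [7, Assumption 1.1].

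**Assumption 1.1**

- We have $y_d\in L^2(\Omega)$, $y_c\in C^{0,1}(\bar\Omega)$, and real numbers $u_a\le u_b$, $\nu>0$.
- The operator $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic with $a_{ij}\in C^{0,1}(\bar\Omega)$.
- The function $g$ is measurable in $x$ and $C^1$ in $y$, with $g(\cdot,0)\in L^\infty(\Omega)$. Its derivative $g_y$ is nonnegative, bounded on $\Omega\times[-N,N]$ for every $N$, and positive on $E\times\mathbb R$ for some set $E\subset\Omega$ of positive measure.

## 2 Analysis of problem (P)

### 2.1 Linear equations and assumptions on the local solution

If $a\in L^\infty(\Omega)$ is nonnegative and not zero, the bilinear form of $A+a$ is coercive on $H^1(\Omega)$. Testing with the negative part of $z$ gives the *weak maximum principle*: if $Az+az=q$ with $0\le q\in L^2(\Omega)$, then $z\ge0$.

**Theorem 2.1** *Let $M>0$, and let $Sq$ be the weak solution of $Az+Mz=q$.*

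(i) *The operator $S:L^p(\Omega)\to W^{2,p}(\Omega)$ is bounded for $2\le p<\infty$. In particular, $S:L^2(\Omega)\to C(\bar\Omega)$ is bounded.*

(ii) *If $q\in L^2(\Omega)$ is nonnegative and not zero, then $\min_{\bar\Omega}Sq>0$.*

Part (i) is elliptic regularity [4, Section 2.4]. Part (ii) is the strong maximum principle up to the boundary, see for instance [1, Corollary 4.6].

From now on, $(\bar y,\bar u)$ is a feasible pair for (P) with the following properties.

**Assumption 2.2**

(i) *There are $\beta,\delta>0$ such that every feasible pair $(y,u)$ with $\|u-\bar u\|\le\delta$ satisfies*
$$J(y,u)\ge J(\bar y,\bar u)+\beta\|u-\bar u\|^2.\tag{2.1}$$

(ii) *If $\bar u=u_b$ almost everywhere, then $\bar y>y_c$ in $\bar\Omega$.*

**Remark 2.3** In place of (ii), the theorem of [7] assumes the linearized Slater condition: for some $\hat u\in U_{ad}$ and $\gamma>0$,
$$\bar y+\hat z\ge y_c+\gamma\ \text{ in }\bar\Omega,\qquad\text{where } A\hat z+g_y(x,\bar y)\hat z=\hat u-\bar u.\tag{2.2}$$
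This implies (ii). Indeed, if $\bar u=u_b$, then $\hat z\le0$ by the weak maximum principle, so $\bar y\ge y_c+\gamma$.

### 2.2 The state equation

Since the result is local, we may use the customary truncation of the nonlinearity. We check below that it changes nothing near $\bar u$. Let $N=\|\bar y\|_\infty+1$, and replace $g(x,\cdot)$ outside $[-N,N]$ by its tangents at $\pm N$. Then, for some constant $M>0$,
$$b(x):=\min_{|s|\le N}g_y(x,s)\le g_y(x,y)\le M\qquad\text{for all }y\in\mathbb R.$$
Here $b\ge0$, and $b>0$ on $E$. Thus $y\mapsto Ay+g(\cdot,y)$ is Lipschitz continuous and strongly monotone from $H^1(\Omega)$ to its dual, and hence bijective. We denote its inverse by $G$, so that $G\bar u=\bar y$. The operator $S$ is always taken with this $M$.

**Lemma 2.4** *For $p\in\{2,4\}$ and $u,w\in L^p(\Omega)$ we have*
$$\|Gw-Gu\|_{W^{2,p}(\Omega)}\le c\,\|w-u\|_{L^p(\Omega)},\tag{2.3}$$
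$$Gw-Gu\ge S(w-u)\qquad\text{if }w\ge u.\tag{2.4}$$

*Proof.* The difference $z=Gw-Gu$ solves $Az+az=w-u$, where $a=\int_0^1g_y(\cdot,Gu+sz)\,ds$ satisfies $b\le a\le M$. Consequently,
$$z=S(w-u)+S\big((M-a)z\big).$$
The coercivity of $A+b$ gives $\|z\|_{L^4(\Omega)}\le c\|z\|_{H^1(\Omega)}\le c\|w-u\|$, so (2.3) follows from Theorem 2.1(i). If $w\ge u$, the weak maximum principle gives first $z\ge0$ and then $S((M-a)z)\ge0$. ∎

Since $G(g(\cdot,0))=0$, estimate (2.3) and the Sobolev embeddings have three consequences.

(a) The mapping $G:L^2(\Omega)\to H^2(\Omega)\hookrightarrow C(\bar\Omega)$ is Lipschitz continuous.

(b) The states $Gu$, $u\in U_{ad}$, are bounded in $W^{2,4}(\Omega)\hookrightarrow C^{0,1}(\bar\Omega)$.

(c) If $u_k\rightharpoonup u$ in $L^2(\Omega)$, then $Gu_k\to Gu$ uniformly. Indeed, every subsequence of the states has a further subsequence converging weakly in $H^2(\Omega)$ and uniformly, and its limit solves the equation for $u$.

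By (a), there is an open ball $W\subset L^2(\Omega)$ around $\bar u$ on which $\|Gw\|_\infty\le N$. For $w\in W$, the function $Gw$ therefore solves the original state equation. It is the only state for $w$, since the difference of two states solves $Az+az=0$ with a bounded coefficient $a\ge0$ that is positive on $E$. Thus the truncation affects neither (P) nor (P$_\varepsilon$) as long as the right-hand side lies in $W$. After decreasing $\delta$, (2.1) holds for the truncated problem.

### 2.3 Construction of feasible controls

**Lemma 2.5** *Under Assumption 2.2, there are $r\in(0,\delta/2]$, $h_0\in(0,1]$, and $c>0$ with the following property. If $u\in U_{ad}$ and $h\in[0,h_0]$ satisfy*
$$\|u-\bar u\|\le r,\qquad \|(y_c-Gu)_+\|\le h^{1+d/2},$$
*then there is $w\in U_{ad}$ with $Gw\ge y_c$ and $\|w-u\|\le ch$.*

*Proof.* If $h=0$, take $w=u$. If $\bar u=u_b$, then $\bar y>y_c$ in $\bar\Omega$, and by (a) the same choice works for small $r$.

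Otherwise, $S(u_b-\bar u)$ has a positive minimum by Theorem 2.1(ii). By the continuity of $S$, we can fix $r,\kappa>0$ such that
$$S(u_b-u)\ge\kappa\quad\text{in }\bar\Omega\qquad\text{whenever }\|u-\bar u\|\le r.$$

By (b), the function $e=y_c-Gu$ has a Lipschitz constant $L$ independent of $u$. For $x\in\bar\Omega$, the set $(1-h)x+h\Omega$ is contained in $\Omega$, has measure $h^d|\Omega|$, and lies within distance $h\operatorname{diam}\Omega$ of $x$. Averaging $e$ over this set and applying the Cauchy–Schwarz inequality gives
$$e(x)\le Lh\operatorname{diam}\Omega+(h^d|\Omega|)^{-1/2}\|e_+\|\le c_0h,\qquad c_0:=L\operatorname{diam}\Omega+|\Omega|^{-1/2}.$$

Put $h_0=\min\{1,\kappa/c_0\}$ and $t=c_0h/\kappa\le1$. Then $w=u+t(u_b-u)$ belongs to $U_{ad}$, and $\|w-u\|\le ch$. Finally, (2.4) yields
$$Gw\ge Gu+tS(u_b-u)\ge Gu+c_0h\ge y_c.\qquad ∎$$

## 3 Analysis of problem (P$_\varepsilon$)

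**Theorem 3.1** *Let Assumptions 1.1 and 2.2 hold, and let $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. For all sufficiently small $\varepsilon>0$, problem* (P$_\varepsilon$) *has a local solution $(\bar u_\varepsilon,\bar v_\varepsilon)$, with state $\bar y_\varepsilon$, such that*
$$\|\bar u_\varepsilon-\bar u\|+\|\bar y_\varepsilon-\bar y\|_{H^2(\Omega)}+\sqrt{\psi(\varepsilon)}\,\|\bar v_\varepsilon\|\le c\,\eta(\varepsilon)^{\frac1{d+1}}.\tag{3.1}$$

*Proof.* We omit the argument $\varepsilon$. Consider the truncated problem (P$_\varepsilon$) with the additional constraint $\|u-\bar u\|\le r$, where $r$ is taken from Lemma 2.5. The pair $(\bar u,0)$ is feasible, and the objective is coercive in $(u,v)$. By (c), the feasible set is weakly sequentially closed and the objective is weakly sequentially lower semicontinuous. Hence there is a global minimizer $(u,v)$, with state $y=G(u+\phi v)$, and
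$$J(y,u)+\tfrac\psi2\|v\|^2\le J(\bar y,\bar u).\tag{3.2}$$

Let $K\ge1$ be a Lipschitz constant of $G:L^2(\Omega)\to H^2(\Omega)$. Define $h\ge0$ by
$$h^{1+d/2}=K(\phi+\xi)\|v\|,\qquad\text{that is,}\qquad \psi\|v\|^2=\frac{h^{d+2}}{K^2\eta^2}.$$
By (3.2), $h\to0$ as $\varepsilon\to0$. Moreover, $\|y-Gu\|\le K\phi\|v\|\le h^{1+d/2}$, and the mixed constraint gives
$$\|(y_c-Gu)_+\|\le\xi\|v\|+K\phi\|v\|\le h^{1+d/2}.$$

For small $\varepsilon$, Lemma 2.5 thus provides a feasible control $w$ for (P) with $\|w-u\|\le ch\le\delta/2$. In particular, $\|w-\bar u\|\le\delta$ and $\|Gw-y\|\le ch$. We add (2.1), applied to $(Gw,w)$, and (3.2). Since $J$ is Lipschitz continuous on bounded subsets of $L^2(\Omega)^2$, we obtain
$$\beta\|w-\bar u\|^2+\frac{h^{d+2}}{2K^2\eta^2}\le J(Gw,w)-J(y,u)\le ch.\tag{3.3}$$

Each term on the left is at most $ch$. Therefore
$$\|w-\bar u\|+\sqrt\psi\,\|v\|\le c\sqrt h\qquad\text{and}\qquad \sqrt h\le c\,\eta^{\frac1{d+1}}.$$
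As $\|u-w\|+\phi\|v\|\le ch$ and $h\le1$, both $\|u-\bar u\|$ and $\|u+\phi v-\bar u\|$ are at most $c\sqrt h$. Together with (a), this proves (3.1) for $(\bar y_\varepsilon,\bar u_\varepsilon,\bar v_\varepsilon)=(y,u,v)$.

For small $\varepsilon$, it also follows that $\|u-\bar u\|<r$ and $u+\phi v\in W$. Neither the additional constraint nor the truncation has any effect near $(u,v)$, so this pair is a local solution of the original problem (P$_\varepsilon$). ∎

We finish with the sequential formulation used in [7, Theorem 3.16].

**Corollary 3.2** *Let Assumption 1.1 hold, and let $\bar u$ be a local solution of* (P) *satisfying* (2.1) *and* (2.2). *Suppose that $\phi(\varepsilon)/\sqrt{\psi(\varepsilon)}$ and $\xi(\varepsilon)/\sqrt{\psi(\varepsilon)}$ tend to zero with $\varepsilon$. For every sequence of positive numbers $\varepsilon_n\to0$, there are local solutions $(\bar u_{\varepsilon_n},\bar v_{\varepsilon_n})$ of* (P$_{\varepsilon_n}$) *with*
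$$\|\bar u-\bar u_{\varepsilon_n}\|+\|\bar y-\bar y_{\varepsilon_n}\|\le c\left(\frac{\xi(\varepsilon_n)+\phi(\varepsilon_n)}{\sqrt{\psi(\varepsilon_n)}}\right)^{\frac1{d+1}}.$$
*In particular, $\bar u_{\varepsilon_n}\to\bar u$ in $L^2(\Omega)$.*

*Proof.* Remark 2.3 and Theorem 3.1 cover all large $n$. For the finitely many other indices, take a global solution and enlarge $c$.

Such a solution exists also without truncation. Along a minimizing sequence, $q=u+\phi v+My-g(\cdot,0)$ is bounded in $L^2(\Omega)$. Each state solves $(A+M+a)y=q$ with some $0\le a\in L^\infty(\Omega)$, so $|y|\le S|q|$ by the weak maximum principle. The states are thus bounded in $C(\bar\Omega)$, hence in $H^2(\Omega)$ by Theorem 2.1(i), and we can pass to the limit as in (c). ∎
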